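# Eigenfunction Statistics of Real Gaussian Ensembles of Large Bandwidth: A Local Porter–Thomas Law at Every System Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric $N\times N$ matrices with independent centred Gaussian entries and a doubly stochastic variance profile $s_{ij}\le 1/W$. We prove that an eigenfunction divided by its own envelope, $x_i=\psi_i/(\sum_j s_{ij}\psi_j^2)^{1/2}$, has the site-averaged statistics of white noise. For large $W$ the error is at most $W^{-1/100}$, whatever the value of $N$. The statement holds for all eigenfunctions with energy in $[-2,2]$ and away from $0$, outside an event exponentially small in $N$. The profile is otherwise arbitrary, apart from a polynomial lower bound on the diagonal and along a spanning tree. For band profiles the band centre is included. For translation invariant band and power-law profiles in any dimension, we also prove the law for most eigenfunctions when sites are weighted by intensity, in the limit of a large bandwidth and a much larger system. The results do not depend on whether the states are localized, critical or extended.

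## I. Introduction

The components of an eigenfunction of the Gaussian orthogonal ensemble are asymptotically independent Gaussians, so their intensities obey the Porter–Thomas law [1]. Most complex systems call for an ensemble in which each matrix element has its own variance. The eigenfunctions may then be extended, multifractal or localized, and the Porter–Thomas law in its usual form can fail completely.

Shukla [2] asked whether the eigenfunction statistics of all these ensembles nevertheless have a common formulation. She derived a diffusion equation for the joint density of an eigenfunction and its eigenvalue, closed it approximately, and argued that the system enters only through its size and one complexity parameter. The nonlinear sigma model suggests a complementary picture, in which an eigenfunction is a slowly varying envelope times a Gaussian field [3, 4].

Gaussian eigenvector statistics have been proved for generalized Wigner matrices [5, 6]. Deformed Wigner and Rosenzweig–Porter matrices are treated in [7, 8]. Backhausz and Szegedy [9] showed by an entropy argument that eigenvectors of random regular graphs are close to Gaussian waves, possibly of variance zero. For one-dimensional band matrices, delocalization [10], localization [11] and the crossover between them [12] have been analysed. Localization lengths for power-law profiles are studied in [13]. To our knowledge, the existing results on eigenvector distributions require a mean-field or random-graph structure, an exact rotational symmetry, or a bandwidth growing as a power of the system size.

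Here we prove the envelope picture for real, centred Gaussian ensembles with a doubly stochastic profile of large bandwidth $W$, under a mild nondegeneracy condition. The envelope is an explicit local average of the intensity. After division by it, the site-averaged statistics depend neither on the profile nor on $N$, up to an error that vanishes with $1/W$. In particular $W$ may stay fixed as $N\to\infty$, which is the regime of localized and critical states. We do not determine the large-scale shape of the envelope.

The proof starts from the Kac–Rice density of eigenpairs, used for the Rosenzweig–Porter model in [8], and bounds its determinant by concentration, as in [14]. The main new steps are a change of variables that removes the envelope, however widely it varies, and an inequality showing that white noise maximizes the resulting free energy for every profile. The use of entropy follows the spirit of [9]. We also use Eldan's decorrelation by a noisy observation [15, 16].

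The paper is organized as follows. Section II defines the ensemble and states the results. Section III bounds the joint density of an eigenfunction and its eigenvalue. Section IV deduces the white noise law and its consequences. Section V treats the sites that carry the intensity. Section VI gives examples, and Section VII concludes. Two calculations are left to appendices.

## II. The Ensemble and Its Common Formulation

Let $H$ be real symmetric, with independent centred Gaussian entries on and above the diagonal, and

$$\mathbb E H_{ij}^2=(1+\delta_{ij})s_{ij}. \tag{1}$$

This is the real, zero-mean case of the ensemble in [2]. Fix $K\ge1$ and $0<\kappa\le1$. We assume:

**(A1)** $S=(s_{ij})$ is symmetric, $\sum_j s_{ij}=1$, and $0\le s_{ij}\le 1/W$. In particular $N\ge W$.

**(A2)** $s_{ii}\ge W^{-K}$ for all $i$, and the graph of pairs with $s_{ij}\ge W^{-K}$ is connected.

At zero energy a bipartite profile decouples the two sublattices. To include the band centre we use one further condition, which band profiles satisfy:

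**(A3)** $\sum_{i,j\in B}s_{ij}\ge\kappa|B|^2/N$ for every set $B$ of sites.

Put $\mathcal I=[-2,2]$ if (A3) holds, and $\mathcal I=\{\kappa\le|E|\le2\}$ otherwise.

The *envelope* and the *normalized components* of a vector $\psi$ are

$$\sigma_i=\Big(\sum_j s_{ij}\psi_j^2\Big)^{1/2},\qquad x_i=\psi_i/\sigma_i. \tag{2}$$

Almost surely no eigenfunction has a zero component (Section III A), so these are well defined. Call $F:\mathbb R^N\to\mathbb R$ an *observable* if

$$|F(x)-F(x')|\le\frac1N\sum_i\min(1,|x_i-x_i'|).$$

Let $g$ denote a vector of independent standard Gaussians.

**Theorem 1.** *Assume (A1) and (A2). There are $c,W_0>0$, depending only on $K$ and $\kappa$, with the following property. For $W\ge W_0$, every $N$, every observable $F$ and $W^{-1/100}\le\varepsilon\le1$,*

$$\mathbb P\Big(\text{some eigenfunction with }E\in\mathcal I\text{ has }|F(x)-\mathbb EF(g)|>\varepsilon\Big)\le e^{-c\varepsilon^4N}. \tag{3}$$

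Up to constant factors, observables include site averages of bounded Lipschitz functions of $(x_i,x_{\pi_1(i)},\dots,x_{\pi_k(i)})$, for any fixed permutations $\pi_1,\dots,\pi_k$. Thus (3) expresses independence as well as Gaussianity.

**Corollary.** *Assume (A1) and (A2), and fix $\varepsilon>0$. For $W\ge W_0(K,\kappa,\varepsilon)$, with probability at least $1-e^{-c(K,\kappa,\varepsilon)N}$, every eigenfunction with $E\in\mathcal I$ has the following properties.*

*(a) The empirical distribution function of the $x_i$ is uniformly within $\varepsilon$ of the standard Gaussian one.*

*(b) The envelope varies slowly: $N^{-1}\sum_{ij}s_{ij}\min(1,|\log(\sigma_i/\sigma_j)|)\le\varepsilon$.*

*(c) If the second largest eigenvalue of $S$ is at most $1-\kappa$, then (a) holds for $\psi_i/\sigma_*$, where $\sigma_*>0$ is a median of the $\sigma_i$.*

These statements count all sites equally. For a localized state they therefore describe the tails. Our second theorem describes the sites that carry the state.

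Let $f$ be an even probability density on $\mathbb R^d$ which is continuous almost everywhere and bounded below by a positive constant near $0$. Suppose $f(v)\le C(1+|v|)^{-d-\alpha}$ for some $\alpha>0$. The associated *lattice profile* on $(\mathbb Z/L\mathbb Z)^d$, with $L\ge w$, is

$$s_{ij}=\frac{\sum_{n\in\mathbb Z^d}f\big((i-j+Ln)/w\big)}{\sum_{n\in\mathbb Z^d}f(n/w)}. \tag{4}$$

**Theorem 2.** *Let $H$ have the profile (4), and let $\psi$ be a uniformly chosen normalized eigenfunction. Let $w\to\infty$ and $L/w\to\infty$, with no other relation between them. Then, weakly in probability,*

$$\sum_i\sigma_i^2\,\delta_{x_i}\to\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx,\qquad \sum_i\psi_i^2\,\delta_{x_i}\to\frac{x^2e^{-x^2/2}}{\sqrt{2\pi}}\,dx. \tag{5}$$

In Sections III and IV the constants $c,C$ depend only on $K$ and $\kappa$, and $W$ is large. We set

$$\theta=W^{-1/8},\qquad T=W^{1/12},\qquad p=W^{-1/24}.$$

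## III. Joint Distribution of an Eigenfunction and Its Eigenvalue

### A. The exact density

Almost surely the spectrum is simple and no eigenfunction has a zero component. Indeed, a failure forces $H$ to share an eigenvalue with a principal submatrix of size $N-1$, which is a polynomial condition on the entries. The condition does not hold identically. To see this, take distinct diagonal entries and add a small multiple of the adjacency matrix of a spanning tree allowed by (A2). The leading perturbative term of each eigenfunction component is then a nonzero product along a path.

For $\psi$ without zero components, put $X=\operatorname{diag}(x_i)$ and $M=XSX$. The Gaussian vector $H\psi$ has covariance

$$\delta_{ij}\sigma_i^2+s_{ij}\psi_i\psi_j=\sigma_i(1+M)_{ij}\sigma_j .$$

**Lemma 1.** *We have $x_i^2\le W^K$ and $W^{-K}\le1+M\le2$.*

*Proof.* The first bound follows from $\sigma_i^2\ge s_{ii}\psi_i^2$. Conjugation by $\operatorname{diag}(\sigma_i\psi_i)$ turns $M$ into the stochastic matrix

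$$\Pi_{ij}=s_{ij}\psi_j^2/\sigma_i^2, \tag{6}$$

so $\|M\|\le1$. Also

$$\langle a,(1+M)a\rangle=\frac12\sum_{ij}s_{ij}\Big(\frac{a_i\psi_j}{\sigma_i}+\frac{a_j\psi_i}{\sigma_j}\Big)^2\ge2W^{-K}|Xa|^2 .$$

Since $S\ge-1$, we have $|a|^2\le\langle a,(1+M)a\rangle+|Xa|^2$. The two inequalities give the lower bound. ∎

The Kac–Rice formula [17, Theorem 6.2] applies to a smooth Gaussian field with nondegenerate values and almost surely nondegenerate zeros. It states that the mean density of zeros equals the density of the field at $0$ times the conditional mean of the absolute Jacobian.

Apply it to $(\psi,E)\mapsto H\psi-E\psi$, with $\psi$ on the unit sphere and without zero components. The Jacobian at a zero is $\det'(H-E)$, the product of the nonzero eigenvalues. Let $d\omega=\prod_i\sigma_i^{-1}d\psi$, where $d\psi$ is surface measure. The mean density of eigenpairs with respect to $d\omega\,dE$ is

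$$P(\psi,E)=\frac{e^{-q/2}}{(2\pi)^{N/2}\det(1+M)^{1/2}}\;\mathbb E\big[\,|{\det}'(H-E)|\;\big|\;H\psi=E\psi\big], \tag{7}$$

where

$$q=E^2\langle x,(1+M)^{-1}x\rangle\ge E^2|x|^2/2. \tag{8}$$

### B. The determinant

**Lemma 2.** *For $|E|\le2$ and every such $\psi$,*

$$P(\psi,E)\le\frac{\exp\big[NE^2/4-(1-\theta)q/2+C\theta N\big]}{(2\pi e)^{N/2}\det(1+M)^{1/2}}. \tag{9}$$

*Proof.* Let $\Lambda=\log|\det(H-E-\mathrm i\theta)|$. When $E$ is an eigenvalue, the absolute Jacobian is at most $e^\Lambda/\theta$.

Write $H$ as a linear function of a standard Gaussian vector $\xi$. Then $\|H\|_{HS}^2\le2|\xi|^2/W$. As a function of $H$ in Hilbert–Schmidt norm, $\Lambda$ has Lipschitz constant $\sqrt N/(2\theta)$. It is therefore $\lambda$-Lipschitz in $\xi$, with $\lambda=\sqrt N\,W^{-3/8}$.

Conditioning on $H\psi=E\psi$ replaces the projection of $\xi$ on an $N$-dimensional subspace by a fixed vector of squared length $q$. Gaussian concentration [18] gives

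$$\log\mathbb E[e^\Lambda\mid H\psi=E\psi]\le\mathbb E\Lambda+\lambda(\sqrt N+\sqrt q)+\lambda^2/2\le\mathbb E\Lambda+C\theta N+\theta q/2 .$$

Appendix A shows that $\mathbb E\Lambda\le N(E^2/4-1/2+C\theta)$. Substitution in (7) proves the lemma. ∎

### C. Removal of the envelope

We now replace $\psi_i$ by $x_i$ as the integration variable at all but a small fraction of the sites.

Put $r=\lceil3pN\rceil$ and $n=N-r$. For a set $J$ of $n$ sites, the principal submatrix $M_J$ depends only on $x_J$. Define

$$\Omega_J=\{x\in\mathbb R^J:\ x_i^2\le T,\ \ W^{-K}\le1+M_J\le2\},$$

$$Q(x)=\sup_{a\in\mathbb R^J}\big[2\langle a,x\rangle-\langle a,(1+M_J)a\rangle\big]. \tag{10}$$

The function $Q$ is bounded on $\Omega_J$. The same variational formula for $q$ shows that $q\ge E^2Q(x_J)$.

Let $F_J$ be $F$ with the coordinates outside $J$ set to zero, and let

$$B^\pm=\{x\in\Omega_J:\ \pm(F_J(x)-\mathbb EF_J(g))\ge\varepsilon/2\},$$

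$$Z^\pm(J,E)=(2\pi e)^{-n/2}\int_{B^\pm}\exp\Big[\frac{nE^2}4-\frac{(1-\theta)E^2}2Q(x)\Big]dx. \tag{11}$$

**Lemma 3.** *The probability in (3) is at most $e^{-N}+W^{CpN}\sup Z^\pm(J,E)$. The supremum is over $J$, $E\in\mathcal I$ and the sign.*

*Proof.* We bound the probability by the integral of (9) over the eigenpairs that violate (3).

*Step 1: the range of the amplitudes.* The measure $\prod_i(d\psi_i/\sigma_i)$ on $\mathbb R^N$ is scale invariant. To integrate a scale invariant function against $\omega$, we may therefore integrate it against this measure over $1\le|\psi_1|\le e$.

Put $t_i=\log|\psi_i|$, $\ell_i=\log(W^{K/2}/|x_i|)\ge0$ and $\mathcal L=\sum_i\ell_i$. Then

$$|d\psi_i|/\sigma_i=W^{K/2}e^{-\ell_i}\,dt_i. \tag{12}$$

If $s_{ij}\ge W^{-K}$, then $\sigma_i^2\ge W^{-K}\psi_j^2$, so $t_j-t_i\le\ell_i$.

Walk around a spanning tree of such edges, starting and ending at site $1$. Each site has degree at most $W^K$. Total ascent equals total descent, so the variation of $t$ along the walk is at most $2W^K\mathcal L$.

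Take any set of $k\ge2$ sites containing $1$, listed in order of first visit. The successive differences of $t$ on this list lie in an $\ell^1$ ball of radius $2W^K\mathcal L$. Hence, if $\mathcal L\le mN$ with $m\ge1$, these $k$ values of $t$ lie in a fixed set of volume at most

$$(CW^KmN/k)^k. \tag{13}$$

Take $k=N$, use (12), and sum over signs and over the shells $(m-1)N\le\mathcal L\le mN$. This gives

$$\omega(\text{sphere})\le W^{CN},\qquad\omega(\mathcal L>WN)\le e^{-WN/2}. \tag{14}$$

*Step 2: irregular vectors.* Call $\psi$ *regular* if $\mathcal L\le WN$ and at most $pN$ sites have $x_i^2>T$. Lemmas 1 and 2 give $P\le W^{CN}e^{-q/4}$. By (14), the vectors with $\mathcal L>WN$ contribute at most $e^{-2N}$.

Let $B=\{i:x_i^2>T\}$. If $|B|>pN$ and $|E|\ge\kappa$, then (8) gives $q\ge\kappa^2W^{1/24}N/2$. This case also contributes at most $e^{-2N}$.

Under (A3), test $M\le1$ on the vector $\operatorname{sgn}(x)1_B$. We get $T\kappa|B|^2/N\le|B|$, so $|B|>pN$ is impossible. Irregular vectors thus contribute at most $e^{-N}$ in all.

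*Step 3: two determinants.* Let $\psi$ be regular. Each row of $M$ has norm at most one, and $\sum s_{ij}^2\le N/W$. Hence

$$\operatorname{tr}M^2\le2pN+T^2N/W\le3pN.$$

On $[-1+W^{-K},1]$ we have $\log(1+t)\ge t-Ct^2\log W$. Since $\operatorname{tr}M\ge0$,

$$\det(1+M)\ge W^{-CpN}. \tag{15}$$

Let $V=\{i\ne1:x_i^2\le T\}$, so that $pN\le|V|-n\le r$. The eigenvalues $\mu$ of $M_V$ satisfy $\sum\mu^2\le T^2N/W$. Thus at most $pN$ of them exceed $1/2$, and $\sum|\mu|\le pN$.

The matrix $1-M_V$ is positive semidefinite. The sum of its principal $n\times n$ minors is at least the product of its $n$ largest eigenvalues, and so at least $e^{-2pN}$. There are at most $\binom Nr\le W^r$ such minors. Some $J\subset V$ of size $n$ therefore satisfies

$$\det(1-M_J)\ge W^{-CpN}. \tag{16}$$

*Step 4: the change of variables.* Fix $J$, at the cost of a factor $W^r$, and fix $\psi_{J^c}$. On the set where (16) holds, the map $\psi_J\mapsto x_J$ is injective. Indeed, $x_J$ gives the signs, and the squares solve the linear system

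$$\psi_i^2=x_i^2\sum_js_{ij}\psi_j^2,\qquad i\in J,$$

whose matrix is similar to $1-M_J$.

By (6), $\partial\log|x_i|/\partial t_j=\delta_{ij}-\Pi_{ij}$. Consequently

$$\prod_{i\in J}\frac{d\psi_i}{\sigma_i}=\frac{dx_J}{\det(1-M_J)}. \tag{17}$$

The remaining $r$ coordinates contribute at most $W^{Cr}$, by (12) and by (13) with $k=r$ and $m=W$.

Finally, $|F-F_J|\le r/N\le\varepsilon/4$, so a violation of (3) puts $x_J$ in $B^+\cup B^-$. Insert (15)–(17) and $q\ge E^2Q$ in (9), and integrate over $E$. ∎

## IV. Fluctuations of the Normalized Components

### A. The entropy inequality

**Lemma 4.** *For $E\in\mathcal I$,*

$$Z^\pm(J,E)\le\exp(-c\varepsilon^4N+CpN\log W).$$

*Proof.* Write $Z=Z^\pm(J,E)$ and assume $Z>0$. Let $x$ be random, with density proportional to the integrand of (11) on $B^\pm$. In this proof all sums run over $J$, and $S$ denotes the submatrix $S_J$. Its row sums are $1-d_i$, where $d_i\ge0$ and $\sum d_i\le r$.

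If $\mathcal H$ denotes differential entropy, then

$$-\log Z=\frac n2\log(2\pi e)-\mathcal H(x)+\frac{E^2}2\Big[(1-\theta)\mathbb EQ-\frac n2\Big]. \tag{18}$$

*Step 1: decorrelation.* Put $y_i=x_i^2$. Observe $Y=\sqrt\tau\,y+g'$, where $g'$ is an independent standard Gaussian vector, and let $\Gamma=\operatorname{Cov}(y\mid Y)$. We use two standard facts about this observation [15, 16]:

$$\frac d{d\tau}\mathbb E\operatorname{tr}\Gamma=-\mathbb E\operatorname{tr}\Gamma^2,\qquad I(x;Y)\le\frac\tau2\operatorname{tr}\operatorname{Cov}(y),$$

where $I$ is mutual information.

Since $0\le y_i\le T$, some $\tau\le W^{-1/3}$ has $\mathbb E\operatorname{tr}\Gamma^2\le NT^2W^{1/3}$. Fix this $\tau$. By Cauchy–Schwarz,

$$\mathbb E\sum_{ij}s_{ij}|\Gamma_{ij}|\le NTW^{-1/3},\qquad I(x;Y)\le pN. \tag{19}$$

Put $u_i=\mathbb E[y_i\mid Y]\in(0,T]$ and $v_i=\log u_i$. Let $\mathcal D$ be the relative entropy of the conditional law of $x$ with respect to $\bigotimes_i\mathcal N(0,u_i)$. Then

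$$\mathcal H(x)=I(x;Y)+\frac n2\log(2\pi e)+\frac12\mathbb E\sum_iv_i-\mathbb E\mathcal D. \tag{20}$$

Let $b$ be any $Y$-measurable vector with $|b_i|\le Tu_i$. Use the test vector $a_i=b_ix_i/u_i$ in the constraint $M_J\le1$ and in (10). Conditioning on $Y$ and applying (19), we obtain

$$\mathbb E\langle b,Sb\rangle\le\mathbb E\sum_i\frac{b_i^2}{u_i}+pN, \tag{21}$$

$$\mathbb EQ\ge\mathbb E\Big[\sum_i\Big(2b_i-\frac{b_i^2}{u_i}\Big)-\langle b,Sb\rangle\Big]-pN. \tag{22}$$

Here we used $T^3W^{-1/3}\le p$.

*Step 2: the constraint limits the entropy.* In (21) take $b_i=\sqrt{u_i}\,1\{u_i\ge T^{-2}\}$. Every omitted pair has $\sqrt{u_iu_j}\le p$. Hence

$$\mathbb E\sum_{ij}s_{ij}e^{(v_i+v_j)/2}\le n+2pN .$$

Let $\Psi(v)=e^v-1-v\ge0$ and

$$\mathcal R=\sum_{ij}s_{ij}\Psi\big((v_i+v_j)/2\big).$$

The sum in the previous inequality equals $\sum_i(1-d_i)(1+v_i)+\mathcal R$. Since $v_i\le\log T$, it follows that

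$$\mathbb E\sum_iv_i+\mathbb E\mathcal R\le CpN\log W. \tag{23}$$

*Step 3: the energy term.* In (22) take

$$b_i=\frac{u_i}{1+u_i}\quad(u_i\le1),\qquad b_i=\frac{1+u_i}4\quad(u_i>1).$$

Write $b=\frac12+b^+-b^-$, where $b^\pm\ge0$ have disjoint supports. The cross term $-2\langle b^+,Sb^-\rangle$ is nonpositive, and $b_i^-\le1/2$. Therefore

$$\langle b,Sb\rangle\le\sum_i\Big(\frac14+b_i^+-b_i^-\Big)+\frac r2+\langle b^+,Sb^+\rangle+\langle b^-,Sb^-\rangle .$$

Bound the $b^-$ term by $|b^-|^2$, and bound the $b^+$ term by (21). What remains in (22) is a sum over sites. A site with $u\le1$ contributes

$$2b-\frac{b^2}u-b^2=\frac u{1+u}=\frac12+\frac12\tanh\frac v2 .$$

A site with $u>1$ contributes

$$2b-\frac{b^2+(b^+)^2}u-\frac14-b^+=\frac12+\frac14\sinh v .$$

In both cases the contribution is at most $T$. It also equals $\frac12+\frac v4+\gamma(v)$, where $\gamma(v)\ge c\min(1,|v|)^3$. Since $\theta T=p$, we conclude that

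$$(1-\theta)\mathbb EQ\ge\frac n2+\mathbb E\sum_i\Big(\frac{v_i}4+\gamma(v_i)\Big)-CpN. \tag{24}$$

*Step 4: stability.* Insert (20) and (24) in (18). The coefficient of $\mathbb E\sum v_i$ is $-\frac12(1-E^2/4)$, which is nonpositive for $|E|\le2$. We may therefore apply (23), and we obtain

$$\mathbb E\mathcal D+\frac12\Big(1-\frac{E^2}4\Big)\mathbb E\mathcal R+\frac{E^2}2\,\mathbb E\sum_i\gamma(v_i)\le N\Delta, \tag{25}$$

where $N\Delta=-\log Z+CpN\log W$. All three terms on the left are nonnegative. We must show $\Delta\ge c\varepsilon^4$, so we may assume $\Delta\le1$.

We claim that

$$\frac1N\mathbb E\sum_i\min(1,|v_i|)\le C\Delta^{1/4}. \tag{26}$$

For $|E|\ge\kappa$ this follows from the third term of (25) and Hölder's inequality.

Otherwise (A3) holds and $|E|\le1$. For $0<h\le1$, let $B$ be either $\{i:v_i>h\}$ or $\{i:v_i<-h\}$. By (A3), $\mathcal R\ge ch^2|B|^2/N$, so $\mathbb E|B|/N\le C\sqrt\Delta/h$. The left side of (26) is then at most $h+C\sqrt\Delta/h$. Optimizing in $h$ proves the claim.

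Marton's inequality [19] states that a law with relative entropy $\mathcal D$ with respect to a product measure on $\mathbb R^n$ can be coupled to that measure with at most $\sqrt{n\mathcal D/2}$ differing coordinates on average. Apply it conditionally on $Y$, and then couple $\sqrt{u_i}\,g_i$ with $g_i$. By (25) and (26),

$$|\mathbb EF_J(x)-\mathbb EF_J(g)|\le\sqrt{\Delta/2}+C\Delta^{1/4}.$$

The left side is at least $\varepsilon/2$, because $x\in B^\pm$. Hence $\Delta\ge c\varepsilon^4$. ∎

**Proof of Theorem 1.** Combine Lemmas 3 and 4. For large $W$, the quantity $\varepsilon^4\ge W^{-1/25}$ exceeds any fixed multiple of $p\log W$. This gives (3). ∎

### B. Local intensity and envelope

**Proof of the Corollary.** For (a), apply Theorem 1 to finitely many Lipschitz approximations of indicators of half-lines.

For (b), fix a large $A$ and put $y_i=\min(x_i^2,A)$. The definition (2) gives

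$$1=\sum_js_{ij}x_j^2\frac{\sigma_j^2}{\sigma_i^2}\ge\sum_js_{ij}y_j\frac{\sigma_j^2}{\sigma_i^2}.$$

Multiply by $y_i$, sum over $i$ and symmetrize. Since $\cosh2t\ge1+2t^2$,

$$\frac2N\sum_{ij}s_{ij}y_iy_j\log^2\frac{\sigma_i}{\sigma_j}\le\frac1N\Big[\sum_iy_i-\langle y,Sy\rangle\Big]. \tag{27}$$

The right side is a multiple of an observable, by a factor depending only on $A$. Its white noise mean is at most $1-\mathbb E\min(g_1^2,A)$. Taking $A$ large and applying Theorem 1 makes it as small as we wish.

By (a), for small $h$ the pairs with $y_i<h$ or $y_j<h$ have total $s$-weight at most $\varepsilon N/2$. On the other pairs, (27) and Cauchy–Schwarz give (b).

For (c), let $z_i$ be $\log(\sigma_i/\sigma_*)$ truncated to $[-1,1]$. By (b) and the spectral gap, the empirical variance of $z$ is at most $C\varepsilon/\kappa$. Since $0$ is a median of $z$, so is its mean square, up to a constant. Thus $\sigma_i/\sigma_*$ is close to one at most sites. Using (a) and (b) with a smaller $\varepsilon$ proves (c). ∎

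## V. Statistics Weighted by the Intensity

We now prove Theorem 2. We first show that most eigenfunctions spread their intensity evenly over any fixed number of bandwidths. We then prove Gaussianity inside a window of that size. In this section $o(1)$ refers to the limit in Theorem 2, with all other parameters fixed.

### A. Restriction to a window

Let $U$ be a cube of side $(R+o(1))w$, and let $\psi^{(1)},\dots,\psi^{(N)}$ be the normalized eigenfunctions. Define a probability measure on matrices with a marked eigenpair $(\psi,E)$ by

$$\mathbb Q[\,\cdot\,]=\frac1{|U|}\,\mathbb E\sum_k|1_U\psi^{(k)}|^2\,(\,\cdot\,),\qquad\text{and put}\quad\varphi=\frac{1_U\psi}{|1_U\psi|}.$$

By completeness, $H$ has its original law under $\mathbb Q$. For any random matrix $A$ supported on $U$ that does not depend on the mark,

$$\mathbb Q\langle\varphi,A\varphi\rangle=|U|^{-1}\,\mathbb E\operatorname{tr}A. \tag{28}$$

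Since $(H-E)1_U\psi=[H,1_U]\psi$, completeness also gives

$$\mathbb Q|(H-E)\varphi|^2\le\frac2{|U|}\sum_{i\in U,\,j\notin U}s_{ij}\le\delta_R+o(1). \tag{29}$$

Here $\delta_R=C\int f(v)\min(1,|v|/R)\,dv$ tends to zero as $R\to\infty$.

### B. Flatness of the intensity

For $k\in L^1(\mathbb R^d)$, let $k_w$ be the kernel on the torus obtained by integrating $k$ over the cubes of a grid of mesh $1/w$ and periodizing. By dominated convergence, the kernel of $S$ differs from $f_w$ by $o(1)$ in $\ell^1$. Likewise $\|(k*k')_w-k_w*k'_w\|_1=o(1)$.

**Lemma 5.** *If $k\in L^1(\mathbb R^d)$ is real and $\int k=0$, then a uniformly chosen eigenfunction satisfies $\mathbb E\|k_w*\psi^2\|_1\to0$.*

*Proof.* Let $\check k(v)=k(-v)$, and let $\mathcal A$ be the set of functions $a=\check k_w*b$ with $\|b\|_\infty\le1$. We regard them as diagonal matrices. Duality and averaging over the translates of $U$ give

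$$\mathbb E\|k_w*\psi^2\|_1\le\mathbb Q\sup_{a\in\mathcal A}\langle\varphi,a\varphi\rangle. \tag{30}$$

Fix $\varepsilon>0$. For $|E|\le2-\varepsilon$, write $E=m+\bar m$ with $|m|=1$, and put

$$\pi_E(t)=(1-t)(m^2-t)(\bar m^2-t).$$

The roots of $\pi_E$ have modulus one, while $|\hat f|<1$ away from the origin. So $\pi_E(\hat f)$ vanishes only at the origin.

A closed ideal of $L^1(\mathbb R^d)$ whose zero set is $\{0\}$ contains every function of integral zero [20, §7.2]. Hence $\check k$ is approximated in $L^1$ by functions $\pi_E(f)*k'$, where powers of $f$ are convolution powers. By compactness, finitely many $k'$ achieve accuracy $\varepsilon$ for all $|E|\le2-\varepsilon$. For large $w$, every $a\in\mathcal A$ is therefore uniformly within $2\varepsilon$ of some $\pi_E(S)b'$ with $\|b'\|_\infty\le C_\varepsilon$.

Appendix B constructs an operator $\widehat H$ whose mixed moments with bounded diagonal matrices agree with those of $H$ up to $O(1/W)$. Inequality (B2), together with $C\sqrt t\le\varepsilon+C'_\varepsilon t^2$, now yields

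$$a\le3\varepsilon+C_\varepsilon(\widehat H-E)^2\qquad(a\in\mathcal A,\ |E|\le2-\varepsilon). \tag{31}$$

The constant $C_\varepsilon$ does not depend on $R$.

Put

$$Y(a,E)=1_U\big[a-3\varepsilon-C_\varepsilon(H-E)^2\big]1_U .$$

By (B1) and (31), each moment $|U|^{-1}\mathbb E\operatorname{tr}Y^j$ is within $o(1)$ of the corresponding moment of a probability measure on a fixed compact subset of $(-\infty,0]$. The positive part of $Y$ therefore satisfies

$$|U|^{-1}\mathbb E\operatorname{tr}Y_+\to0, \tag{32}$$

uniformly in $a$ and $E$.

The functions in $\mathcal A$ are bounded and equicontinuous on the scale $w$. Their restrictions to $U$ have an $\varepsilon$-net in the supremum norm whose size does not depend on $w$ or $L$. Take also a finite net of energies of mesh $(\varepsilon/C_\varepsilon)^{1/2}$. For $|E|\le2-\varepsilon$,

$$\sup_{a\in\mathcal A}\langle\varphi,a\varphi\rangle\le6\varepsilon+2C_\varepsilon|(H-E)\varphi|^2+\sum_{a',E'}\langle\varphi,Y(a',E')_+\varphi\rangle,$$

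where the sum runs over the two nets.

By (28) and (32), the last sum has $\mathbb Q$-mean $o(1)$. By translation invariance and the semicircle law, which follows from (B1), the remaining energies have probability at most $C\varepsilon+o(1)$. Using (29), the upper limit of (30) is at most $C\varepsilon+2C_\varepsilon\delta_R$. Let $R\to\infty$, and then $\varepsilon\to0$. ∎

The mean in Lemma 5 is 1-Lipschitz in the $\ell^1$ norm of the kernel. The convergence is therefore uniform over compact families of $k$.

### C. Proof of Theorem 2

Let $\Phi$ be a compactly supported Lipschitz function, and put $\Phi_0=\Phi-\mathbb E\Phi(g_1)$. Fix a small $\varepsilon$. We will choose $\zeta$ small, then an integer $R$ large, then an integer $D$ large. Let $U$ be a cube made of $(RD)^d$ cells of side $\lfloor w/D\rfloor$.

*Step 1: reduction to the window.* The function $b\,\Phi_0(a/\sqrt b)$ is Lipschitz in $b$, uniformly in $a$. Average over the translates of $U$. By Lemma 5, we may replace $\sigma_i^2$, for $i\in U$, by the mean of $\psi^2$ over $U$. This gives

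$$\mathbb E\Big|\sum_i\sigma_i^2\Phi_0(x_i)\Big|\le\mathbb Q\Big|\frac1{|U|}\sum_{i\in U}\Phi_0\big(|U|^{1/2}\varphi_i\big)\Big|+o(1). \tag{33}$$

For $z\in\mathbb R^U$, let $e_i(z)$ be $|U|$ times the mean of $z^2$ over the cell containing $i$. Define

$$\Theta(z)=\frac1{|U|}\sum_{i\in U}\Big[\Phi\big(|U|^{1/2}z_i\big)-\mathbb E\Phi\big(e_i(z)^{1/2}g_1\big)\Big].$$

This function is $C$-Lipschitz in the Euclidean norm. Lemma 5 gives $\mathbb Q\,|U|^{-1}\sum_i|e_i(\varphi)-1|\to0$. The right side of (33) is thus $\mathbb Q|\Theta(\varphi)|+o(1)$.

*Step 2: an invariant approximation.* Average $s_{ij}$ over each pair of cells, and call the result $\bar s_{ij}$. Build a matrix $\bar H$ on $U$ with this profile, from the same standard Gaussians as $H$. We have

$$|U|^{-1}\mathbb E\operatorname{tr}(H_U-\bar H)^2\le2|U|^{-1}\sum_{i,j\in U}|s_{ij}-\bar s_{ij}|.$$

For large $D$ this is at most $\delta_R+o(1)$. By (28) and (29),

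$$\mathbb Q|(\bar H-E)\varphi|^2\le4\delta_R+o(1). \tag{34}$$

The row sums of $\bar s$ are at most one, and their average is at least $1-\delta_R-o(1)$. By Wick's formula, the $j$th mean spectral moment of $\bar H$ differs from the semicircle moment by $O_j(\delta_R)+o(1)$. Lipschitz linear statistics concentrate, by the Poincaré inequality. So for large $R$, with probability $1-o(1)$, every interval of length $\zeta$ contains at most $\zeta|U|$ eigenvalues of $\bar H$.

Consider the spectral subspaces for the intervals $[j\zeta/2,\,j\zeta/2+\zeta]$, $j\in\mathbb Z$. At most $3|U|$ of them are nonzero. The vector $\varphi$ is within $4|(\bar H-E)\varphi|/\zeta$ of one of them.

*Step 3: all vectors in these subspaces are nearly Gaussian.* We use the net argument from the proof of Dvoretzky's theorem [18]. The law of $\bar H$ is invariant under conjugation by $O$, a direct sum of independent Haar orthogonal matrices, one for each cell.

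For a fixed unit vector $z$, the vector $Oz$ is uniform on a product of spheres, and each summand of $\Theta(Oz)$ has mean $o(1)$. At most a fraction $\varepsilon$ of the cells have $e_i(z)>1/\varepsilon$, and they contribute $O(\varepsilon)$. For each other sphere, the ratio of squared radius to dimension is at most $C/(\varepsilon|U|)$. Concentration on products of spheres [18] gives

$$\mathbb P(|\Theta(Oz)|>C\varepsilon)\le2e^{-c\varepsilon^3|U|},$$

with $c$ and $C$ depending only on $\Phi$.

The unit spheres of the spectral subspaces have $\varepsilon$-nets of total size at most $3|U|(3/\varepsilon)^{\zeta|U|}$. Choose $\zeta$ so that $\zeta\log(3/\varepsilon)<c\varepsilon^3/2$. Condition on $\bar H$, rotate by $O$, and take a union bound. By invariance, with probability $1-o(1)$ every unit vector in these subspaces has $|\Theta|\le C\varepsilon$.

Together with (34), this gives

$$\mathbb Q|\Theta(\varphi)|\le C\varepsilon+C\sqrt{\delta_R}/\zeta+o(1).$$

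Taking $R$ large and then $\varepsilon$ small shows that the left side of (33) tends to zero. This proves the first limit in (5).

Testing against $x^2\Phi(x)$ gives vague convergence of the second measure. That measure and its limit both have mass one, so the convergence is weak. ∎

## VI. Application to Standard Ensembles

The profile (4) satisfies (A1) and (A2), with $W=cw^d$ and $K=2$, when $w$ is large. It also satisfies (A3). To see this, divide the torus into $O(N/w^d)$ cells within which $s_{ij}\ge cw^{-d}$, and apply Cauchy–Schwarz to the numbers of points of $B$ in the cells.

**(i) Band matrices.** For compactly supported $f$, both theorems apply in every dimension, with no upper bound on $L$. In one dimension this includes the localized regime $L\gg w^2$. In two dimensions it includes arbitrarily large samples.

**(ii) Critical power-law banded matrices.** The choice $d=1$, $f(v)=1/[\pi(1+v^2)]$ gives a periodic version of the critical ensemble of [21], one of the test cases in [2]. At any sufficiently large fixed bandwidth, Theorem 1 applies to all eigenfunctions in $[-2,2]$ as $N\to\infty$. By Theorem 2, the error in (5) can be made arbitrarily small, uniformly in large $N$, by increasing the bandwidth.

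**(iii) Sparse matrices.** Let $A$ be the adjacency matrix of any connected $k$-regular graph, and put $S=(A+1)/(k+1)$. Then (A1) and (A2) hold with $W=k+1$ and $K=1$. On an expander of large fixed degree, part (c) of the Corollary shows that every eigenfunction with $\kappa\le|E|\le2$ has nearly Gaussian entries on a single positive scale $\sigma_*$. The graph itself need not be random.

The other two test cases of [2], the nearest-neighbour Anderson model and the critical Brownian ensemble, have individual variances comparable to the row sum. They lie outside our large-$W$ assumption.

## VII. Conclusion

For the real Gaussian ensembles of large bandwidth considered here, we have identified a part of the eigenfunction statistics that is common to all profiles and sizes. In the factorization $\psi_i=\sigma_ix_i$, the second factor is close to white noise at typical sites, and the first varies slowly. For lattice profiles the Gaussian law also holds on the sites that carry most eigenfunctions. At this level of description, the differences between localized, critical and extended states lie in the envelope.

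Our theorems concern bounded test functions, so they do not control high moments or the far tail of the intensity. Whether the law of the envelope is governed by a single parameter, as [2] would suggest, is not decided here. For complex Hermitian matrices, the analogue of (7) contains a further singular determinant built from $1-M$, and Lemma 3 would need a new estimate.

## Appendix A: The Mean Regularized Determinant

Let $z=E+\mathrm i\eta$, $G=(H-z)^{-1}$ and $h_i=\mathbb EG_{ii}$. Gaussian integration by parts gives

$$1+zh_i=-\sum_js_{ij}\,\mathbb E\big[G_{ii}G_{jj}+G_{ij}^2\big].$$

We have $\sum_js_{ij}|G_{ij}|^2\le1/(W\eta^2)$. The Poincaré inequality gives $\operatorname{Var}G_{ii}\le C/(W\eta^4)$. Hence

$$1+h_i\big(z+(Sh)_i\big)=\rho_i,\qquad|\rho_i|\le\rho:=CW^{-1}(\eta^{-2}+\eta^{-4}).$$

The Stieltjes transform $m$ of the semicircle law satisfies $1+m(z+m)=0$ and $1-|m|^2\ge c\min(\eta,1)$. Subtracting the two equations,

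$$h_i-m=m\,h_i\,[S(h-m)]_i-m\rho_i .$$

Thus $\Delta=\max_i|h_i-m|$ obeys

$$(1-|m|^2)\Delta\le\Delta^2+\rho .$$

For $\eta\ge\theta$ we have $\rho\ll\min(\eta,1)^2$. Since $\Delta\to0$ as $\eta\to\infty$, continuity in $\eta$ gives $\Delta\le C\rho/\min(\eta,1)$. Therefore $\int_\theta^\infty\Delta\,d\eta\le CW^{-1/2}$.

Now integrate the identity $\partial_\eta\log|\det(H-z)|=\operatorname{Im}\operatorname{tr}G$, comparing with the semicircle law. For $|E|\le2$ the logarithmic potential of that law is $E^2/4-1/2$, and $\operatorname{Im}m\le1$. We obtain

$$\frac1N\,\mathbb E\log|\det(H-E-\mathrm i\theta)|\le\frac{E^2}4-\frac12+\theta+CW^{-1/2}.$$

## Appendix B: The Operator $\widehat H$

We use the operator-valued semicircular model of band matrices [22]. Take a Hilbert space with orthonormal basis $|i_0,\dots,i_l\rangle$, indexed by the finite nonempty sequences of sites. A function $a$ on the sites acts by multiplication by $a_{i_0}$. Define

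$$\mathsf c\,|i_0,\dots,i_l\rangle=\sum_j\sqrt{s_{ji_0}}\;|j,i_0,\dots,i_l\rangle,\qquad\widehat H=\mathsf c+\mathsf c^* .$$

Then $\mathsf c^*a\,\mathsf c=Sa$. In particular $\mathsf c$ is an isometry.

For functions $a_0,\dots,a_l$ bounded by one,

$$\mathbb E(a_0Ha_1\cdots Ha_l)_{ii}=\langle i|a_0\widehat Ha_1\cdots\widehat Ha_l|i\rangle+O_l(1/W). \tag{B1}$$

To see this, expand by Wick's formula. Each term is a sum over labellings of a connected graph with $l/2$ edges, rooted at $i$. The trees correspond to the noncrossing pairings and give the first term on the right. For any other graph, bound the edges outside a spanning tree by $1/W$, and sum over the tree using $\sum_js_{ij}=1$.

We next show that, for $|E|\le2-\varepsilon$ and any unit vector $\chi$,

$$\big|\langle\chi,(\pi_E(S)b)\chi\rangle\big|\le C_\varepsilon\|b\|_\infty\,|(\widehat H-E)\chi|^{1/2}. \tag{B2}$$

The argument resembles the passage to non-backtracking eigenfunctions in [23]. Put $\delta=|(\widehat H-E)\chi|$, $m_+=m$, $m_-=\bar m$ and $\chi_\pm=(1-m_\pm\mathsf c)\chi$. We have

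$$(1-m_\pm\mathsf c^*)(1-m_\pm\mathsf c)=m_\pm(E-\widehat H).$$

Since $|\chi_\pm|\le2$, it follows that

$$|\mathsf c\chi_\pm-m_\pm\chi_\pm|^2=2\operatorname{Re}\langle\chi_\pm,(1-m_\pm\mathsf c^*)\chi_\pm\rangle\le4\delta .$$

For signs $\mu,\nu$ and any bounded function $a$, we therefore get

$$\langle\chi_\mu,(Sa)\chi_\nu\rangle=\langle\mathsf c\chi_\mu,a\,\mathsf c\chi_\nu\rangle=\bar m_\mu m_\nu\langle\chi_\mu,a\chi_\nu\rangle+O(\sqrt\delta\,\|a\|_\infty).$$

Each number $\bar m_\mu m_\nu$ is a root of $\pi_E$. Hence

$$\langle\chi_\mu,(\pi_E(S)b)\chi_\nu\rangle=O(\sqrt\delta\,\|b\|_\infty).$$

Finally $\chi=(m\chi_--\bar m\chi_+)/(m-\bar m)$, and $|m-\bar m|^2=4-E^2\ge\varepsilon$. This proves (B2).
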